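\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\oN}{\overline N}

\begin{document}

\title[Optimal actuator location and heat content]{Optimal Actuator Location for Degenerate Parabolic Equations: Explicit Solutions and a Heat Content Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies where to place an actuator of prescribed measure $m$ so as to minimize the worst-case null control cost for $y_t-\operatorname{div}(\sigma\nabla y)+ay=\chi_\omega u$ on an open set. The coefficients are measurable and independent of time, $a\ge0$, and the symmetric matrix $\sigma$ is locally elliptic but may degenerate at the boundary. For pointwise bounded controls and data, on a domain of finite measure with an ultracontractive semigroup, we find the optimal cost and the limit of all minimizing sequences in closed form. The formula holds precisely when $m$ does not exceed an explicit threshold, and it covers $y_t=(x^\alpha y_x)_x$ for $0<\alpha<2$. For $L^2$ controls, with no restriction on the domain or on the rate of degeneracy, we prove that the minimal time of null controllability from a suitable set of finite measure is half the time at which the heat content becomes finite. After that time the design problem has no relaxation gap. For uniformly elliptic $\sigma$ we determine the optimal $L^2$ cost, for all domains, times and measures, up to a factor depending only on dimension and ellipticity.
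\end{abstract}

\maketitle

\section{Introduction}

Parabolic equations whose diffusion vanishes at the boundary arise in boundary layers, climate models and population genetics; see \cite{CMV16}. Their controllability is sensitive to the position of the actuator. For instance, $y_t=(x^\alpha y_x)_x$ on $(0,1)$ is null controllable from an interval away from $0$ if and only if $\alpha<2$ \cite{CMV08}. One therefore wants to know where an actuator of given size should be placed, and what the control then costs.

This is a shape optimization problem with a substantial literature. M\"unch and Periago \cite{MP} relaxed it in one dimension, replacing sets by densities, and studied it numerically for fixed data. Guo and Yang \cite{GY} treated a compact class of open sets. Guo, Xu and Yang \cite{GXY} obtained optimal densities by means of a two-person zero-sum game. Privat, Tr\'elat and Zuazua \cite{PTZ15,PTZ17} solved versions with random initial data, in which the interactions between modes disappear; see \cite{TZ} for recent work on modal models. For the worst-case problem, Mazari-Fouquer, Privat and Tr\'elat \cite{MPT} studied large times. They list the problem at a fixed time as unsolved, and note that it is not known whether sets and densities give the same optimal value. On $\R^d$, the heat equation is null controllable exactly from thick sets, which have infinite measure \cite{EV,WWZZ}. With a potential growing like $|x|^s$, $s>0$, certain sets of finite measure suffice \cite{DSV}.

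Our starting point is the paper of Liu, Wu and Yang \cite{LWY}, who posed the worst-case location problem for $(x^\alpha y_x)_x$. They consider approximate controllability, with an analytic potential and actuators kept away from the degeneracy, and they address the existence of an optimal set. Their approach does not identify the optimal cost, the optimal location or the worst initial state. Here we take up these three questions for null controllability, allowing the actuator to lie anywhere. We obtain the following results.
\begin{itemize}
\item For pointwise bounded controls and data, on a domain of finite measure with an ultracontractive semigroup, the problem has a closed-form solution whenever the measure $m$ of the actuator is at most an explicit number $m_T>0$ (Theorem \ref{T1}). For $y_t=(x^\alpha y_x)_x$ with $1\le\alpha<2$, data $|y_0|\le1$ and $m\le m_T$, the optimal cost is
\[
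\frac{2-\alpha}{m}\sum_{k\ge1}\frac1{e^{\lambda_kT}-1},
\]
where the $\lambda_k$ are the eigenvalues.
\item For $L^2$ controls the problem is governed by the heat content $Q$. If $Q(2T)=\infty$, no set of finite measure gives null controllability at time $T$. If $Q(t)<\infty$ for some $t<2T$, suitable sets of arbitrarily small measure do, and there is no relaxation gap (Theorem \ref{T2}). This answers the gap question of \cite{MPT} for the scalar equations considered here.
\item For uniformly elliptic operators on arbitrary open sets, the optimal $L^2$ cost is determined up to a constant factor by $Q(2T)$, $Q'(2T)$ and the bottom of the spectrum (Theorem \ref{T3}). This also decides controllability at the critical time.
\end{itemize}
We do not obtain an exact formula for the $L^2$ cost, nor for the pointwise cost when $m>m_T$.

The proofs use positivity in place of spatial analyticity, Carleman estimates and unique continuation. For the closed formula, we find a nonnegative trajectory that is brought to rest by a source constant in time, and a nonnegative adjoint state whose time integral is constant in space. They give matching upper and lower bounds. Several tools come from elsewhere. The formula for a time-independent source with prescribed final state is classical in inverse problems \cite{R}. Sets that are present at every scale were used by Alphonse and Koenig \cite{AK} for weakly dissipative equations. Our telescoping argument follows \cite{M,PW}, and the use of local eigenvalues in Section 5.3 is close to \cite{BHV}.

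The paper is arranged as follows. Section 2 formulates the problems and states the results. Section 3 collects auxiliary estimates. Section 4 shows how densities can be replaced by sets. Section 5 proves the main theorems.

\section{Problem formulation and main results}

Let $T>0$ and let $\Omega\subset\R^d$ be a nonempty open set, possibly irregular or of infinite measure. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $|\cdot|$ for Lebesgue measure.

Let $\sigma$ be a measurable field of real symmetric positive definite matrices and let $a\ge0$. We always assume that
\[
\sigma,\ \sigma^{-1},\ a\in L^\infty_{\rm loc}(\Omega).
\]
Nothing is required at $\partial\Omega$ or at infinity. Let $\cE$ be the closure of the form
\[
\cE(f)=\int_\Omega\big(\sigma\nabla f\cdot\nabla f+af^2\big),\qquad f\in C_c^\infty(\Omega).
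\]
Let $A\ge0$ be the associated self-adjoint operator and $\lambda_1$ the bottom of its spectrum. The semigroup $S(t)=e^{-tA}$ preserves positivity and contracts every $L^p$ norm \cite[Chapter 1]{D}. We extend it to nonnegative measurable functions by monotone limits. The \emph{heat content} and the associated critical time are
\[
Q(t)=\int_\Omega S(t)1\in(0,\infty],\qquad T_*=\inf\{t>0: Q(2t)<\infty\},
\]
with $\inf\emptyset=\infty$. The function $Q$ is nonincreasing, and $Q(2t)=\|S(t)1\|^2$. Clearly $T_*=0$ when $|\Omega|<\infty$. For domains of infinite measure see \cite{BD}.

We consider the system
\begin{equation}\label{state}
y'(t)+Ay(t)=\chi_\omega u(t)\quad(0<t<T),\qquad y(0)=y_0\in L^2(\Omega).
\end{equation}
Let $\cU(y_0,\omega)$ be the set of $u\in L^1(0,T;L^2(\Omega))$ for which $y(T)=0$. The worst-case costs are
\begin{align*}
N_p(\omega)&=\sup_{\|y_0\|\le1}\ \inf_{u\in\cU(y_0,\omega)}\|u\|_{L^p(0,T;L^2(\Omega))}\qquad(p=1,2),\\
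N_\infty(\omega)&=\sup_{|y_0|\le h}\ \inf_{u\in\cU(y_0,\omega)}\|u\|_{L^\infty(\Omega\times(0,T))}.
\end{align*}
Here $h$ is a fixed \emph{profile}, by which we mean that
\begin{equation}\label{profile}
h\in L^2(\Omega)\setminus\{0\},\qquad h\ge0,\qquad S(t)h\le h\quad\text{for all }t>0.
\end{equation}
Fix $m\in(0,|\Omega|)$ and let $W$ be the family of measurable sets $\omega\subset\Omega$ with $|\omega|=m$. The optimal location problem is
\[
\textbf{(OP)}\qquad \oN_p=\inf_{\omega\in W}N_p(\omega),\qquad p\in\{1,2,\infty\}.
\]
A \emph{density} is an integrable function $\beta:\Omega\to[0,1]$. Let $\cB$ be the set of densities with integral $m$. As in \cite{GXY,LWY}, define $N_2(\beta)$ by putting $\sqrt\beta$ in place of $\chi_\omega$ in \eqref{state}. The relaxed problem is
\[
\textbf{(ROP)}\qquad N_2^*=\inf_{\beta\in\cB}N_2(\beta).
\]
Enlarging a set or a density cannot increase its cost. Hence measure at most $m$ may be allowed in both problems without changing their values.

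For the pointwise cost we need the assumption
\[
\textbf{(H)}\qquad |\Omega|<\infty,\quad\text{and}\quad S(t):L^2(\Omega)\to L^\infty(\Omega)\text{ is bounded for every }t>0.
\]
Under (H), $S(t)$ is Hilbert--Schmidt. So $A$ has an orthonormal basis of eigenfunctions $e_k$, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$ and $e_1\ge0$. Both $h=1$ and $h=e_1$ are profiles.

\begin{remark}\label{model}
For $\Omega=(0,1)$ and $\sigma=x^\alpha$, $0<\alpha<2$, we recover the realization used in \cite{CMV08,LWY}. Its boundary conditions are $v(1)=0$, together with $v(0)=0$ if $\alpha<1$ and $(x^\alpha v')(0)=0$ if $\alpha\ge1$. We have $v(x)^2\le\cE(v)\int_x^1s^{-\alpha}ds$, so $\|v\|_q^2\le C\cE(v)$ for some $q>2$. This Sobolev inequality implies (H) \cite[Section 2.4]{D}. Assumption (H) also holds for uniformly elliptic $\sigma$ on any open set of finite measure.
\end{remark}

We now state the main results. Functions of $A$ are defined at the spectral value $0$ by continuity.

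\begin{theorem}\label{T1}
Assume {\rm(H)} and \eqref{profile}, and put
\[
b_T=\frac{A}{e^{TA}-1}\,h,\qquad m_T=\frac{\|b_T\|_1}{\|b_T\|_\infty}.
\]
Then $b_T\ge0$ and $m_T>0$. If $m\le m_T$, then
\begin{equation}\label{exact}
\oN_\infty=\frac{\|b_T\|_1}{m}=\frac1m\sum_{k\ge1}\frac{\lambda_k}{e^{\lambda_kT}-1}\langle h,e_k\rangle\langle1,e_k\rangle,
\end{equation}
and every minimizing sequence $(\omega_n)\subset W$ satisfies
\[
\chi_{\omega_n}\rightharpoonup\frac{m\,b_T}{\|b_T\|_1}\quad\text{weakly star in }L^\infty(\Omega).
\]
If moreover $\Omega$ is connected, this limit is positive everywhere, so the infimum is not attained by a set. If $m>m_T$, then $\oN_\infty>\|b_T\|_1/m$.
\end{theorem}

\begin{corollary}\label{C1}
Let $\Omega=(0,1)$, $\sigma=x^\alpha$ with $1\le\alpha<2$, $a=0$ and $h=1$. Let $j_{\nu,k}$ be the positive zeros of the Bessel function $J_\nu$, where $\nu=(\alpha-1)/(2-\alpha)$. For $m\le m_T$,
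\[
\oN_\infty=\frac{2-\alpha}{m}\sum_{k\ge1}\frac1{\exp\big((1-\alpha/2)^2j_{\nu,k}^2T\big)-1}.
\]
\end{corollary}

For the next two results put $k_T(\lambda)=2\lambda/(e^{2T\lambda}-1)$. This function decreases from $1/T$ to $0$ on $[0,\infty)$.

\begin{theorem}\label{T2}
The following assertions hold without assumption {\rm(H)}.
\begin{enumerate}
\item[(i)] If $Q(2T)=\infty$, in particular if $T<T_*$, then no set of finite measure makes \eqref{state} null controllable at time $T$ with $L^2$ controls.
\item[(ii)] If $T>T_*$, then $\oN_2=N_2^*<\infty$ for every $m\in(0,|\Omega|)$, and
\begin{equation}\label{two}
\max\Big\{k_T(\lambda_1),\frac{Q(2T)}{mT}\Big\}\le\oN_2^{\,2}\le k_T(\lambda_1)+\inf_{0<\delta\le T}\frac{Q(2T-\delta)}{m\delta}.
\end{equation}
\item[(iii)] If $T>T_*$ and $m\le Q(2T)$, then $\oN_1^{\,2}=Q(2T)/m$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T3}
Suppose that $\Lambda^{-1}I\le\sigma\le\Lambda I$. Put
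\[
D(T)=\frac{Q(2T)}T+|Q'(2T)|\in(0,\infty],
\]
where $Q'$ is the right derivative and $D(T)=\infty$ if $Q(2T)=\infty$. There is a constant $C=C(d,\Lambda)$ such that, for all $\Omega$, $a$, $T$ and $m$ as above, $\oN_2=N_2^*$ and
\[
\frac1C\Big(k_T(\lambda_1)+\frac{D(T)}m\Big)\le\oN_2^{\,2}\le C\Big(k_T(\lambda_1)+\frac{D(T)}m\Big).
\]
In particular, \eqref{state} is null controllable at time $T$ with $L^2$ controls from some set of finite measure if and only if $D(T)<\infty$.
\end{theorem}

\begin{remark}
The lower bound in \eqref{exact} is proved for the single datum $y_0=h$. Thus, for $m\le m_T$, the infimum over $\omega$ and the supremum over $y_0$ may be interchanged, and $h$ is a worst initial state. No mixed strategy is needed in this game. In the setting of Remark \ref{model}, again for $m\le m_T$, confining the actuator to $(\epsilon,1)$ strictly increases the optimal cost, because the limit density is positive.
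\end{remark}

\begin{remark}
For $h=e_1$ the optimal density is $me_1/\|e_1\|_1$ and $m_T=\|e_1\|_1/\|e_1\|_\infty$, whatever $T$ is. For the heat equation on $(0,1)$ with $h=\sin\pi x$, this gives
\[
\oN_\infty=\frac{2\pi}{m(e^{\pi^2T}-1)}\qquad\text{for all }T>0\text{ and }m\le\frac2\pi.
\]
For $\sigma=x^\alpha$ and $a=0$, the density $me_1/\|e_1\|_1$ vanishes at the degeneracy when $\alpha<1$, and is largest there when $1\le\alpha<2$. For the size of $m_T$ when $h=1$, see Remark \ref{range}.
\end{remark}

\begin{remark}
Let $A=-\Delta+a$ on $\R^d$ with $a=\gamma\log(1+|x|)$, $\gamma>0$. The Feynman--Kac formula and Jensen's inequality give $Q(t)\le\int e^{-ta}$. Keeping only paths that stay within distance $1$ of their starting point gives $Q(t)\ge c_t\int e^{-ta}$ with $c_t>0$. So this equation is null controllable from some set of finite measure exactly when $T>d/(2\gamma)$.
\end{remark}

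\section{Auxiliary conclusions}

From now on $\varphi(t)=S(t)\eta$, with $\eta\in L^2(\Omega)$ arbitrary, denotes a solution of the adjoint equation with time reversed. A control $u$ belongs to $\cU(y_0,\omega)$ if and only if
\begin{equation}\label{dual}
\langle y_0,\varphi(T)\rangle+\int_0^T\!\!\int_\omega u(T-t)\varphi(t)=0\qquad\text{for all }\varphi.
\end{equation}
By the usual Hahn--Banach argument, $N_2(\beta)$ is the least $N$ such that
\begin{equation}\label{obs2}
\|\varphi(T)\|^2\le N^2\int_0^T\!\!\int_\Omega\beta\varphi^2\qquad\text{for all }\varphi.
\end{equation}
In the same way, $N_\infty(\omega)$ is the least $N$ such that
\begin{equation}\label{obs1}
\int_\Omega h|\varphi(T)|\le N\int_0^T\!\!\int_\Omega\beta|\varphi|\qquad\text{for all }\varphi
\end{equation}
holds with $\beta=\chi_\omega$. By the closed graph theorem, null controllability from $\omega$ with $L^2$ controls is equivalent to $N_2(\omega)<\infty$.

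For a bounded self-adjoint operator $B\ge0$ and a function $b\ge0$, we write $B\preceq b$ if $\langle Bf,f\rangle\le\int bf^2$ for all $f\in L^2(\Omega)$. Positivity of $S(t)$ gives the Cauchy--Schwarz inequality
\begin{equation}\label{CS}
(S(t)f)^2\le S(t)1\cdot S(t)(f^2).
\end{equation}
Integrating it and using the symmetry of $S(t)$, we obtain
\begin{equation}\label{Schur}
S(2t)\preceq S(2t)1.
\end{equation}
Let $K=k_T(A)$. Since
\begin{equation}\label{kT}
e^{-2T\lambda}=k_T(\lambda)\int_0^Te^{-2t\lambda}dt,
\end{equation}
we have $\|\varphi(T)\|^2=\int_0^T\langle K\varphi,\varphi\rangle dt$. Therefore
\begin{equation}\label{Kcost}
K\preceq c\beta\quad\Longrightarrow\quad N_2(\beta)^2\le c.
\end{equation}
The next lemma turns an integrable weight into a density.

\begin{lemma}\label{trunc}
Suppose that $B\preceq b$, where $0\ne b\in L^1(\Omega)$, and let $m'>0$. There is a density $\beta$ with $\int\beta\le m'$ and $B\preceq(\|B\|+\|b\|_1/m')\beta$.
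\end{lemma}

\begin{proof}
Put $r=\|b\|_1/m'$ and $\beta=b/(b+r)$. Then $\int\beta\le m'$ and $b(1-\beta)=r\beta$. Writing $f=\beta f+(1-\beta)f$, we get
\[
\|B^{1/2}f\|\le\|B\|^{1/2}\|\beta f\|+r^{1/2}\big\|\sqrt{\beta(1-\beta)}\,f\big\|\le(\|B\|+r)^{1/2}\|\sqrt\beta f\|.\qedhere
\]
\end{proof}

We use two interior results of the De Giorgi--Nash--Moser theory \cite[Chapter VI]{L}. They apply because the equation is locally uniformly parabolic with locally bounded coefficients. First, a H\"older norm of a weak solution on a compact cylinder is bounded by a constant times its $L^1$ norm on a slightly larger cylinder. Second, by Harnack's inequality, a nonnegative weak solution that vanishes at $(x_0,t_0)$ vanishes at all earlier times on the component of $\Omega$ containing $x_0$.

\begin{lemma}\label{kappa}
Suppose that $T_*<\infty$. There is a density $\kappa>0$ such that the norm $\|f\|_\kappa=\int\kappa|f|$ has the following properties.
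\begin{enumerate}
\item[(i)] $\|S(t)f\|_\kappa\le\|f\|_\kappa$ for all $t\ge0$ and $f\in L^2(\Omega)$.
\item[(ii)] Let $\Gamma\subset\Omega$ be a closed cube and $s>0$. The functions $S(t)f$ with $t\ge s$, $f\in L^2(\Omega)$ and $\|f\|_\kappa\le1$ are uniformly bounded and equicontinuous on $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\kappa=S(t_0)1$, where $t_0>0$ and $Q(t_0)<\infty$. Then $S(t)\kappa\le\kappa$. Together with $|S(t)f|\le S(t)|f|$ and symmetry, this gives (i).

For a ball $B\subset\Omega$, the function $S(t_0)\chi_B\le\kappa$ is continuous, and it is positive on $B$ by Harnack's inequality. So $\kappa$ is bounded away from zero on compact subsets of $\Omega$. By (i), the $L^1$ norm of $S(\cdot)f$ on any compact cylinder is then bounded by a constant times $\|f\|_\kappa$. The H\"older estimate gives (ii) for $t=s$. For $t>s$, write $S(t)f=S(s)S(t-s)f$ and use (i).
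\end{proof}

\section{The equivalent problems}

In this section we pass from densities to sets. At positive times of the adjoint equation this is a simple averaging. The difficulty lies near $t=0$, where there is no compactness, and we remove it by adding one set of small measure. In the first two subsections we assume $T_*<\infty$ and fix $\kappa$ as in Lemma \ref{kappa}.

\subsection{Replacing a density at positive times}

\begin{lemma}\label{average}
Let $\beta$ be a density and $s,\eps>0$. There is an open set $E\subset\Omega$ with $|E|=\int\beta$ such that
\[
\Big|\int_\Omega(\chi_E-\beta)|S(t)f|^q\Big|\le\eps\|f\|_\kappa^q\qquad(t\ge s,\ q=1,2,\ f\in L^2(\Omega)).
\]
\end{lemma}

\begin{proof}
By homogeneity we may assume $\|f\|_\kappa\le1$ and prove the bound $\eps$. Write $\Omega$ as a union of closed cubes $\Gamma_n$, $n\ge1$, with disjoint interiors. By Lemma \ref{kappa}(ii), we can divide $\Gamma_n$ into finitely many subcubes on each of which all the functions $|S(t)f|^q$ oscillate by at most $\eps2^{-n}/|\Gamma_n|$.

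In each subcube $\Gamma$ take the concentric open cube of measure $\int_\Gamma\beta$, and let $E$ be the union of these cubes. The function $\chi_E-\beta$ is bounded by $1$ in modulus and has mean zero on each $\Gamma$. Hence $\Gamma_n$ contributes at most $\eps2^{-n}$.
\end{proof}

\subsection{A small set that absorbs the errors}

\begin{lemma}\label{small}
For every $\eps>0$ there is an open set $E_*\subset\Omega$ with $|E_*|\le\eps$ and the following property. For each $s>0$ there is $C_s$ such that
\[
\|\varphi(s)\|_\kappa\le C_s\int_0^s\!\!\int_{E_*}|\varphi|\qquad\text{for all }\varphi.
\]
\end{lemma}

\begin{proof}
Choose $\theta\in(0,1)$ with $\theta\int\kappa\le\eps$, and put $t_k=2^{-k}$. For $k\ge1$, let $E_k$ be given by Lemma \ref{average} for the density $\theta2^{-k}\kappa$, the time $t_{k+1}$ and the tolerance $\theta2^{-k}/16$. The set $E_*=\bigcup_kE_k$ has measure at most $\eps$.

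Put $n_k=\|\varphi(t_k)\|_\kappa$. For $t\in[t_k,t_{k-1}]$ we have $\varphi(t)=S(t-t_{k+1})\varphi(t_{k+1})$ and $t-t_{k+1}\ge t_{k+1}$. Thus
\[
n_{k-1}\le\|\varphi(t)\|_\kappa\le\frac{2^k}\theta\int_{E_*}|\varphi(t)|+\frac{n_{k+1}}{16}.
\]
Averaging over this interval, whose length is $2^{-k}$, and multiplying by $4^{-k}$, we find
\[
4^{-k}n_{k-1}-4^{-k-2}n_{k+1}\le\frac1\theta\int_{t_k}^{t_{k-1}}\!\!\int_{E_*}|\varphi|.
\]
Choose $j\ge0$ with $t_j\le s$ and sum over $k=j+1,j+3,\dots$. Since $n_k\le\|\eta\|_\kappa$, the left side telescopes to $4^{-j-1}n_j$. Finally, $\|\varphi(s)\|_\kappa\le n_j$.
\end{proof}

\begin{proposition}\label{sets}
Let $(\beta_j)$ be a finite or countable family of densities, let $s_j\in(0,T)$, and let $\eps>0$. There is an open set $\omega\subset\Omega$ with $|\omega|\le\eps+\sum_j\int\beta_j$ such that, for all $j$, all $\varphi$ and $q=1,2$,
\begin{equation}\label{sets1}
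\int_\Omega\beta_j|\varphi(t)|^q\le\int_\omega|\varphi(t)|^q+\frac\eps T\int_0^T\!\!\int_\omega|\varphi|^q\qquad(t\ge s_j).
\end{equation}
In particular,
\begin{equation}\label{sets2}
\int_{s_j}^T\!\int_\Omega\beta_j|\varphi|^q\le(1+\eps)\int_0^T\!\!\int_\omega|\varphi|^q.
\end{equation}
\end{proposition}

\begin{proof}
Take $E_*$ from Lemma \ref{small}. By that lemma and H\"older's inequality, there are $C_j>0$ with
\[
\|\varphi(s_j/2)\|_\kappa^q\le C_j\int_0^T\!\!\int_{E_*}|\varphi|^q\qquad(q=1,2).
\]
Let $F_j$ be given by Lemma \ref{average} for $\beta_j$, the time $s_j/2$ and the tolerance $\eps/(TC_j)$. Put $\omega=E_*\cup\bigcup_jF_j$. The estimate of Lemma \ref{average} with $f=\varphi(s_j/2)$ gives \eqref{sets1}. Integration in $t$ gives \eqref{sets2}.
\end{proof}

\subsection{Equivalence of (OP) and (ROP)}

\begin{proposition}\label{nogap}
Suppose that $K\preceq b$ for some $b\in L^1(\Omega)$. Then
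\[
\oN_2^{\,2}=(N_2^*)^2\le k_T(\lambda_1)+\frac{\|b\|_1}m.
\]
\end{proposition}

\begin{proof}
The bound on $N_2^*$ follows from Lemma \ref{trunc} and \eqref{Kcost}. Since $k_T(\lambda)\ge e^{-2T\lambda}/T$, we have $\|S(T)f\|^2\le T\|b\|_1$ for $f\in L^2(\Omega)$ with $0\le f\le1$. Hence $Q(2T)<\infty$, and Proposition \ref{sets} is available.

Clearly $N_2^*\le\oN_2$. For the converse, note that $N_2(\theta\beta)=\theta^{-1/2}N_2(\beta)$ for $0<\theta<1$. So it suffices to prove $\oN_2\le N:=N_2(\beta_0)$ for every density $\beta_0$ with $\int\beta_0<m$ and $N<\infty$. Take $\eps\in(0,1)$ with $2\eps\le m-\int\beta_0$, and put $\eps_j=2^{-j}\eps$. Let $\Pi_I$ denote the spectral projection of $A$ on $I$.

\emph{Step 1. High frequencies.} Put $K_R=K\Pi_{(R,\infty)}$, so that $K_R\le K$ and $\|K_R\|\le k_T(R)$. Let $U\subset\Omega$ have finite measure. Splitting a function into its parts on $U$ and on $\Omega\setminus U$, we get
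\[
K_R\preceq 2b\chi_{\Omega\setminus U}+2k_T(R)\chi_U.
\]
The right side has arbitrarily small integral if we take first $U$ and then $R$ large. By Lemma \ref{trunc}, there are $0<R_1<R_2<\cdots\to\infty$ and densities $\beta_j$ with
\[
\int\beta_j\le\eps_j,\qquad K_{R_j}\preceq\eps_j\beta_j\qquad(j\ge1).
\]
Choose $s_j\in(0,T)$ such that $\int_0^Te^{-2t\lambda}dt\le2\int_{s_j}^Te^{-2t\lambda}dt$ for $0\le\lambda\le R_{j+1}$. By \eqref{kT},
\begin{equation}\label{high}
\|\Pi_{(R_j,R_{j+1}]}\varphi(T)\|^2\le2\int_{s_j}^T\langle K_{R_j}\varphi,\varphi\rangle dt\le2\eps_j\int_{s_j}^T\!\int_\Omega\beta_j\varphi^2.
\end{equation}

\emph{Step 2. Low frequencies.} Choose $s_0\in(0,T)$ with $e^{2R_1s_0}\le1+\eps$ and $2N^2s_0\le\eps$. Apply \eqref{obs2} to $\varphi(\cdot+s_0)$, and use $\|\varphi(t)\|\le\|\varphi(T)\|$ for $t\ge T$. This gives
\begin{equation}\label{low}
\|\Pi_{[0,R_1]}\varphi(T)\|^2\le(1+\eps)\|\varphi(T+s_0)\|^2\le(1+\eps)N^2\int_{s_0}^T\!\int_\Omega\beta_0\varphi^2+\eps\|\varphi(T)\|^2.
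\end{equation}

\emph{Step 3. Conclusion.} Proposition \ref{sets}, applied to $(\beta_j,s_j)_{j\ge0}$, gives a set $\omega$ with $|\omega|\le m$. Adding \eqref{high} and \eqref{low} and using \eqref{sets2}, we obtain
\[
(1-\eps)\|\varphi(T)\|^2\le(1+\eps)\big((1+\eps)N^2+2\eps\big)\int_0^T\!\!\int_\omega\varphi^2.
\]
Since $\eps$ can be arbitrarily small, $\oN_2\le N$.
\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{T1}}

Assume (H). For a profile $h$ define
\[
\psi_h(t)=\frac{Ae^{-tA}}{1-e^{-TA}}\,h\qquad(t>0).
\]
Then $\psi_h(t+s)=S(t)\psi_h(s)$ and $b_T=\psi_h(T)$. We will use $\psi_h$ for the upper bound and $\psi_1$, which corresponds to the profile $1$, for the lower bound.

\begin{lemma}\label{psi}
We have $\psi_h\ge0$ and
\begin{equation}\label{int}
\int_s^{s+T}\psi_h(t)\,dt=S(s)h\qquad(s\ge0).
\end{equation}
Moreover, $\psi_h>0$ for all $t>0$ on each component of $\Omega$ on which $h$ does not vanish almost everywhere.
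\end{lemma}

\begin{proof}
By \eqref{profile}, $t\mapsto S(t)h$ is nonincreasing, so $AS(t)h\ge0$. Let $P$ be the projection on $\ker A$. Then $Ph=\lim_{t\to\infty}S(t)h\ge0$, and
\[
\psi_h(t)=\frac1TPh+\sum_{n\ge0}AS(nT+t)h\ge0.
\]
Identity \eqref{int} follows from the spectral theorem, with monotone convergence at $s=0$.

Suppose that $\psi_h(x_0,t_0)=0$, and let $\Omega'$ be the component containing $x_0$. Harnack's inequality gives $\psi_h=0$ on $\Omega'\times(0,t_0)$. The map $t\mapsto\psi_h(t)\in L^2(\Omega)$ is analytic, so $\psi_h=0$ on $\Omega'\times(0,\infty)$. By \eqref{int}, $h=0$ on $\Omega'$.
\end{proof}

The following observability inequality is the main point of the proof.

\begin{lemma}\label{sharp}
For every $\varphi$,
\[
\int_\Omega h|\varphi(T)|\le\int_0^T\!\!\int_\Omega b_T|\varphi|.
\]
\end{lemma}

\begin{proof}
Put $Y(t)=\int_t^T\psi_h(r)\,dr$. Then $Y\ge0$, $Y(0)=h$ and $Y(T)=0$. For $0\le t<t+\delta\le T$,
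\[
S(\delta)Y(t)=\int_{t+\delta}^{T+\delta}\psi_h(r)\,dr=Y(t+\delta)+\int_0^\delta S(r)b_T\,dr.
\]
Thus $Y$ is the trajectory from $h$ driven by the constant source $-b_T$.

Let $G(t)=\langle Y(T-t),|\varphi(t)|\rangle$. Since $Y\ge0$ and $|\varphi(t+\delta)|\le S(\delta)|\varphi(t)|$,
\[
G(t+\delta)\le\langle S(\delta)Y(T-t-\delta),|\varphi(t)|\rangle=G(t)+\int_0^\delta\langle S(r)b_T,|\varphi(t)|\rangle dr.
\]
Take $\delta=T/n$, sum over $t=0,\delta,\dots,T-\delta$, and let $n\to\infty$. By strong continuity of the semigroup, $G(T)-G(0)\le\int_0^T\langle b_T,|\varphi(t)|\rangle dt$. Finally, $G(0)=0$ and $G(T)=\int h|\varphi(T)|$.
\end{proof}

\begin{lemma}\label{lower}
If $\beta\in\cB$ satisfies \eqref{obs1}, then $Nm\ge\|b_T\|_1$. In the case of equality, $N\beta=b_T$.
\end{lemma}

\begin{proof}
We only use $|\langle h,\varphi(T)\rangle|\le N\int_0^T\!\int\beta|\varphi|$. By the Hahn--Banach theorem there is a measurable $v$ with $|v|\le N$ and
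\begin{equation}\label{HB}
\langle h,\varphi(T)\rangle=\int_0^T\!\!\int_\Omega v\beta\varphi\qquad\text{for all }\varphi.
\end{equation}
Take $\varphi=\psi_1(\cdot+s)$ and let $s\downarrow0$. This is allowed because $\psi_1\in L^1(\Omega\times(0,2T))$ by \eqref{int}, and translations are continuous in $L^1$. By self-adjointness, $\langle h,\psi_1(T)\rangle=\langle b_T,1\rangle=\|b_T\|_1$. Since $\int_0^T\psi_1\,dt=1$, we arrive at
\[
Nm-\|b_T\|_1=\int_0^T\!\!\int_\Omega(N-v)\beta\psi_1\ge0.
\]
If equality holds, then $v\beta=N\beta$, because $\psi_1>0$. So \eqref{HB} reads $S(T)h=\int_0^TS(t)(N\beta)\,dt$. Comparing coefficients in the basis $(e_k)$ gives $N\beta=b_T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By Lemma \ref{psi}, $b_T$ is nonnegative and nonzero. For $T/2\le t\le T$ we have $b_t=S(T/4)g_t(A)h$, where $g_t(\lambda)=\lambda e^{T\lambda/4}/(e^{t\lambda}-1)$ is uniformly bounded and continuous in $t$. By (H), it follows that $b_T\in L^\infty(\Omega)$, so $m_T>0$, and that $b_{T-s}\to b_T$ in $L^\infty(\Omega)$ as $s\downarrow0$. Lemma \ref{lower} gives $\oN_\infty\ge\|b_T\|_1/m$ for every $m$.

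\emph{Step 1. The value.} Let $m\le m_T$ and $N>\|b_T\|_1/m$. Then also $N>\|b_T\|_\infty$. So for small $s>0$, the function $\beta=b_{T-s}/N$ is a density with $\int\beta<m$. Lemma \ref{sharp} with horizon $T-s$, applied to $\varphi(\cdot+s)$, gives
\[
\int_\Omega h|\varphi(T)|\le N\int_s^T\!\!\int_\Omega\beta|\varphi|.
\]
For small $\eps$, Proposition \ref{sets} with $q=1$ yields a set $\omega$ with $|\omega|\le m$ and $N_\infty(\omega)\le(1+\eps)N$. This proves the first equality in \eqref{exact}. The second is the expansion of $\langle b_T,1\rangle$.

\emph{Step 2. Minimizing sequences.} Let $m$ be any value for which $\oN_\infty=\|b_T\|_1/m$. Let $\beta$ be a weak star limit of a subsequence of $(\chi_{\omega_n})$, where $(\omega_n)$ is minimizing. Then $\beta\in\cB$, because $|\Omega|<\infty$. Passing to the limit for each fixed $\varphi$, we see that $\beta$ satisfies \eqref{obs1} with $N=\oN_\infty$. By Lemma \ref{lower}, $\beta=mb_T/\|b_T\|_1$. Hence the whole sequence converges.

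Since $\beta\le1$, this also forces $m\le m_T$, which proves the last assertion. If $\Omega$ is connected, then $b_T>0$ by Lemma \ref{psi}. An optimal set would give a constant minimizing sequence, so it would have full measure. This contradicts $m<|\Omega|$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Assumption (H) holds by Remark \ref{model}, and $\lambda_k=(1-\alpha/2)^2j_{\nu,k}^2$; see \cite{CMV20}. Integrating $-(x^\alpha e_k')'=\lambda_ke_k$ from $0$ gives $x^\alpha e_k'=O(x)$ and $\lambda_k\langle1,e_k\rangle=-e_k'(1)$. Multiplying the same equation by $xe_k'$ and integrating by parts gives
\[
-\tfrac12e_k'(1)^2+\tfrac{1-\alpha}2\lambda_k=-\tfrac12\lambda_k.
\]
Therefore $\lambda_k\langle1,e_k\rangle^2=2-\alpha$. Insert this in \eqref{exact}.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

Let a density $\beta$ satisfy \eqref{obs2}. If $0\le\eta\le1$, then $0\le\varphi\le1$. Letting $\eta$ increase to $1$, we get
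\begin{equation}\label{Qlow}
Q(2T)\le N^2T\int_\Omega\beta.
\end{equation}
This proves (i). Next take $\eta\ne0$ in the range of $\Pi_{[\lambda_1,\lambda_1+\eps]}$ and let $\eps\to0$. Since $\beta\le1$, \eqref{kT} gives
\begin{equation}\label{klow}
N^2\ge k_T(\lambda_1).
\end{equation}
Thus the lower bound in \eqref{two} holds.

For $0<\delta\le T$ we have
\[
k_T(\lambda)e^{(2T-\delta)\lambda}=\frac{2\lambda e^{-\delta\lambda}}{1-e^{-2T\lambda}}\le\frac{\lambda}{\sinh\delta\lambda}\le\frac1\delta.
\]
By \eqref{Schur}, $K\preceq\delta^{-1}S(2T-\delta)1$. This weight has integral $Q(2T-\delta)/\delta$, which is finite for small $\delta$ when $T>T_*$. Proposition \ref{nogap} now gives (ii).

We turn to (iii). By \eqref{dual}, $\|\varphi(T)\|\le N_1(\omega)\sup_{0\le t\le T}\|\chi_\omega\varphi(t)\|$ whenever $N_1(\omega)<\infty$. Letting $\eta$ increase to $1$ as above gives $\oN_1^{\,2}\ge Q(2T)/m$.

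Conversely, let $N^2>Q(2T)/m$, so that $N^2>1$. The function $t\mapsto Q(2t)=\|S(t)1\|^2$ is continuous for $t>T_*$. Hence, for small $s\in(0,T/2)$, the function $\beta=N^{-2}S(2T-4s)1$ is a density with $\int\beta<m$. For $s\le t\le2s$, \eqref{Schur} gives
\[
\|\varphi(T)\|^2\le\int_\Omega\big(S(2T-2t)1\big)\varphi(t)^2\le N^2\int_\Omega\beta\varphi(t)^2.
\]
Apply \eqref{sets1} with small $\eps$ and average over $t\in(s,2s)$. We obtain a set $\omega$ with $|\omega|\le m$ and
\[
\|\varphi(T)\|^2\le\int_0^T\vartheta(t)\|\chi_\omega\varphi(t)\|^2dt,\qquad\vartheta=N^2\Big(\frac1s\chi_{(s,2s)}+\frac\eps T\Big).
\]
By duality, each $y_0$ with $\|y_0\|\le1$ has a null control with $\int_0^T\|u(T-t)\|^2\vartheta(t)^{-1}dt\le1$. The Cauchy--Schwarz inequality gives
\[
\|u\|_{L^1(0,T;L^2(\Omega))}^2\le\int_0^T\vartheta\,dt=(1+\eps)N^2.
\]
This proves (iii). \qed

\subsection{Proof of Theorem \ref{T3}}

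In this subsection $C$ and $c$ are positive constants depending only on $d$ and $\Lambda$. The statement is invariant under $(x,t)\mapsto(x/\sqrt T,t/T)$, so we take $T=1$.

We use the following standard facts; see \cite[Chapters 2--3]{D} and \cite[Chapter 6]{O}. The Dirichlet heat kernel $p_t(x,y)$ increases with the domain, and
\[
p_t(x,y)+t|\partial_tp_t(x,y)|\le Ct^{-d/2}e^{-c|x-y|^2/t}\qquad(t>0).
\]
In particular,
\begin{equation}\label{gauss}
\|S(1)f\|_\infty\le C\|f\|,\qquad\|AS(t)f\|_\infty\le\frac Ct\|f\|_\infty\qquad(f\in L^2(\Omega)).
\end{equation}
If $Q(2)=\infty$, both optimal values are infinite by \eqref{Qlow}. So we assume that $g:=S(1)1\in L^2(\Omega)$. Then $Q(2+s)=\langle S(s)g,g\rangle$, and hence
\[
D(1)=\|g\|^2+\cE(g),
\]
where $\cE(g)=\infty$ if $g$ is not in the form domain.

\emph{Step 1. The lower bound.} Let a density $\beta$ satisfy \eqref{obs2}. Put $F_x(t)=(S(t)1)(x)$. By interior regularity, this function is continuous in $(x,t)$. It takes values in $[0,1]$ and is nonincreasing in $t$. Approximating $1$ from below in \eqref{gauss} gives $F_x(t)-F_x(r)\le C\log(r/t)$ for $t<r$.

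Use this bound for one factor of $(F_x(t)-F_x(r))^2$. Write the other factor as the mass of $(t,r]$ for the measure $-dF_x$, whose total mass is at most $1$. Fubini's theorem and scaling give
\begin{equation}\label{square}
\iint_{0<t<r}\frac{(F_x(t)-F_x(r))^2}{(r-t)^2}\,dr\,dt\le C\int_0^1\!\!\int_1^\infty\frac{\log(r/t)}{(r-t)^2}\,dr\,dt\le C.
\end{equation}
By monotone convergence, \eqref{obs2} applies to the nonnegative datum $\eta=1-S(s)1$. Thus
\[
\|g-S(s)g\|^2\le N^2\int_\Omega\beta(x)\int_0^1\big(F_x(t)-F_x(t+s)\big)^2dt\,dx.
\]
Integrate over $s>0$ against $s^{-2}ds$. By the spectral theorem, the left side becomes $\cE(g)\int_0^\infty(1-e^{-s})^2s^{-2}ds$. So \eqref{square} and \eqref{Qlow} give
\begin{equation}\label{Dlow}
D(1)\le CN^2\int_\Omega\beta.
\end{equation}
Together with \eqref{klow}, this proves the lower bound for $N_2^*$, and hence for $\oN_2$. It also shows that $D(1)<\infty$ is necessary for null controllability from a set of finite measure.

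From now on $D(1)<\infty$. By Proposition \ref{nogap}, it remains to find $b$ with $K\preceq b$ and $\|b\|_1\le CD(1)$.

\emph{Step 2. A local estimate.} For $j\in\Z^d$ let $\rho_j(x)=e^{-|x-j|}$. Let $f\in L^2(\Omega)$ and $w=S(1)f$. We claim that
\begin{equation}\label{Bern}
\|\rho_jAw\|\le CL\big(\|\rho_jw\|+e^{-L}\|\rho_jf\|\big)\qquad\text{for every }L\ge1.
\end{equation}
We first use Davies' weighted energy argument in complex time. Let $|\theta|<\pi/2$, $v=S(re^{i\theta})f$ and $X^2=\int\rho_j^2\sigma\nabla v\cdot\nabla\bar v$. Test the equation with $\rho_j^2\bar v$ and use $|\nabla\rho_j|\le\rho_j$ and $a\ge0$. This gives
\[
\frac d{dr}\|\rho_jv\|^2\le-2X^2\cos\theta+4\sqrt\Lambda\,X\|\rho_jv\|\le\frac{2\Lambda}{\cos\theta}\|\rho_jv\|^2.
\]
Therefore
\[
\|\rho_jS(z)f\|\le e^{\Lambda|z|^2/\operatorname{Re}z}\|\rho_jf\|\qquad(\operatorname{Re}z>0).
\]
Let $M(R)$ be the maximum of $\|\rho_jS(z)f\|$ on the disc $|z-2|\le R$. The last estimate gives $M(3/2)\le C\|\rho_jf\|$. Applied to $S(z)f=S(z-1)w$, it also gives $M(1)\le C\|\rho_jw\|$, because $|z-1|^2\le2\operatorname{Re}(z-1)$ when $|z-2|\le1$. For $R=(3/2)^{1/L}$, Hadamard's three circles theorem yields
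\[
M(R)\le M(1)^{1-1/L}M(3/2)^{1/L}\le e\big(M(1)+e^{-L}M(3/2)\big).
\]
Cauchy's estimate on the disc with center $1$ and radius $R-1\ge c/L$ proves \eqref{Bern}.

\emph{Step 3. The weight.} We have $k_1(\lambda)\le(1+2\lambda)e^{-2\lambda}$ and $\sum_j\rho_j^2\ge c$. Let $L_j\ge1$ be any numbers. Using \eqref{Bern} and $Le^{-2L}\le e^{-L}$, we get
\[
\langle Kf,f\rangle\le\|w\|^2+2\int_\Omega|Aw||w|\le C\sum_j\big(L_j\|\rho_jw\|^2+e^{-L_j}\|\rho_jf\|^2\big).
\]
By \eqref{CS}, $\|\rho_jw\|^2\le\int f^2S(1)(\rho_j^2g)$. Hence $K\preceq b$, where
\begin{equation}\label{weight}
b=C\sum_j\big(L_jS(1)(\rho_j^2g)+e^{-L_j}\rho_j^2\big),\qquad\|b\|_1\le C\sum_j\big(L_j\|\rho_jg\|^2+e^{-L_j}\big).
\end{equation}

\emph{Step 4. The choice of $L_j$.} Let $\Omega_k=\Omega\cap(k+(-1,1)^d)$ for $k\in\Z^d$. Below, $k$ ranges over the indices for which $\Omega_k\ne\emptyset$. Let $\mu_k$ be the first Dirichlet eigenvalue of the same differential expression on $\Omega_k$. Let $\phi_k\ge0$ be a normalized eigenfunction, extended by zero.

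Domain monotonicity gives $\phi_k\le e^{\mu_k}S(1)\phi_k$. By \eqref{gauss}, $\|\phi_k\|_\infty\le Ce^{\mu_k}$. Using the same inequality again, $\phi_k\le Ce^{2\mu_k}g$. So $e^{-4\mu_k}\le C\int_{\Omega_k}g^2$, and
\begin{equation}\label{sum1}
\sum_ke^{-4\mu_k}\le C\|g\|^2.
\end{equation}
Take $\zeta\in C_c^\infty((-1,1)^d)$ whose integer translates $\zeta_k$ satisfy $\sum\zeta_k^2=1$. Then $\zeta_kg$ belongs to the Dirichlet form domain on $\Omega_k$. The product rule gives
\begin{equation}\label{sum2}
\sum_k(1+\mu_k)\|\zeta_kg\|^2\le\|g\|^2+\sum_k\cE(\zeta_kg)\le CD(1).
\end{equation}
Now choose
\[
L_j=\inf_k\big(1+|j-k|+4\mu_k\big).
\]
By \eqref{sum1},
\[
\sum_je^{-L_j}\le\sum_{j,k}e^{-|j-k|}e^{-4\mu_k}\le CD(1).
\]
Since $\rho_j\le Ce^{-|j-k|}$ on $\Omega_k$, \eqref{sum2} gives
\[
\sum_jL_j\|\rho_jg\|^2\le C\sum_{j,k}\big(1+|j-k|+4\mu_k\big)e^{-2|j-k|}\|\zeta_kg\|^2\le CD(1).
\]
Thus $\|b\|_1\le CD(1)$ by \eqref{weight}, and Proposition \ref{nogap} completes the proof. \qed

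\begin{remark}\label{range}
For uniformly elliptic $\sigma$, $|\Omega|<\infty$ and $h=1$, the threshold in Theorem \ref{T1} satisfies $m_T\ge c(d,\Lambda)Q(T)$. In particular, it stays above a fixed fraction of $|\Omega|$ as $T\to0$. Indeed, \eqref{gauss} gives $\|A^2S(t)1\|_\infty\le C/t^2$, so
\[
TAS(nT)1\le S(nT)1-S(nT+T)1+C/n^2\qquad(n\ge1).
\]
Summing gives $T\|b_T\|_\infty\le C$. On the other hand, $T\|b_T\|_1\ge Q(T)$, because $x/(e^x-1)\ge e^{-x}$.
\end{remark}

\end{document}
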